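# ROBUST LOCALIZATION OF MULTIPLE ELLIPTICAL SOURCES FROM UNCALIBRATED SENSORS VIA AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sensors in the plane observe a sum of elliptically symmetric fields through an unknown smooth response with positive slope, possibly reporting one bit each. The number of sources and their locations, shapes and smooth decay profiles are unknown. We prove that, unless the sum is itself elliptically symmetric, a nonlinear function of it can be another such sum only if every profile has a derivative that agrees on an interval with a meromorphic function on $\mathbb C$. We deduce that the level curves on any open patch determine the sparsest set of sources, for all power laws with or without absorption and for generic smooth profiles. For these profiles, given bounds on the source parameters, their number and the smoothness, network averaging over $n$ uniformly placed sensors counts the sources consistently. It locates each fixed configuration with mean squared error $O(1/n)$. For Gaussian profiles the locations can be unidentifiable.

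## 1. LOCALIZATION WITHOUT CALIBRATION

Inexpensive sensors saturate and quantize, and the medium around them is rarely known. In [1], Rabbat, Nowak and Bucklew locate one source by averaging sensor positions, weighted by an increasing function of the readings. They observe that the method tolerates unknown propagation parameters, quantization and ellipsoidal energy profiles. As their eventual goal they name a robust decentralized scheme for detecting, counting and localizing several sources.

Later work achieves parts of this goal. Sheng and Hu [2] treat several sources with a parametric propagation law, and Nguyen et al. [3] allow quantized data and an unknown number of sources under such a law. In [4], Patra, Banerjee and Michailidis obtain the rate $n^{-1/2}$ for one isotropic source with an unknown monotone profile. Chen and Mitra [5] consider several isotropic sources with an unknown profile and linear sensors, but leave guarantees for general configurations open. Horowitz and Mammen [6] identify additive regression models with an unknown link when the covariates are observed and have a joint density. In localization the covariates are distances to unknown points, and they all lie on a two dimensional surface.

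This paper treats several sources when the profiles, the shapes and the sensor response are unknown together. Call a polynomial
$$u(x)=(x-\theta)^TA(x-\theta),\qquad A=A^T\succ0,\quad \det A=1,$$
a *geometry*. It records a location $\theta\in\mathbb R^2$ and a shape $A$. The field is
$$f(x)=\sum_{k=1}^K\rho_k(u_k(x)),\tag{1}$$
with distinct geometries $u_k$ and smooth ($C^\infty$) profiles $\rho_k$. Sensor positions $x_j$ are uniform on the unit square $\Omega$, which need not contain the sources. The pairs $(x_j,y_j)$ are i.i.d., $|y_j|\le1$, and
$$\mathbb E[y_j\mid x_j]=m(x_j),\qquad m=G(f),\tag{2}$$
where $G$ is smooth and $G'>0$. After rescaling, this includes bounded fields with the additive noise of [1]. It also includes one-bit readings $y_j=1_{\{f(x_j)+w_j>\tau\}}$ with an unknown threshold and an unknown smooth positive noise density.

For one source, $G\circ\rho_1$ is just another profile. For several sources, $G$ destroys the additivity that separates them, and only the level curves of $f$ remain.

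Profiles are considered on their observed ranges $u_k(\Omega)$. A function has an *entire piece* if it agrees on some open interval with an entire function. It has a *meromorphic piece* if it agrees on some open interval with a function meromorphic on all of $\mathbb C$. We use three alternative hypotheses.

**(H1)** Each profile is a path-loss law with its own parameters,
$$\rho_k(u)=\alpha_k d^{-\beta_k}e^{-\kappa_kd},\qquad d=\sqrt{u+h_k^2},\tag{3}$$
where $\alpha_k,\beta_k>0$ and $\kappa_k,h_k\ge0$. Smoothness requires $h_k>0$ or $\theta_k\notin\Omega$. Section 3.2 removes this restriction.

**(H2)** No $\rho_k$ has an entire piece, and at least one $\rho_k'$ has no meromorphic piece.

**(H3)** No $\rho_k$ has an entire piece, and at least one $\rho_k$ is nowhere analytic.

Hypothesis (H3) implies (H2), and it holds for a residual set of smooth profiles [7]. The hypotheses concern only the true field. Competing explanations may use any smooth profiles.

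Under (H1) or (H2), we show that the sparsest explanation of $m$ has the true geometries. Under (H1) or (H3), with the a priori bounds of Section 2, we recover them at the rate $n^{-1/2}$.

The proofs borrow several classical ideas. Eliminating unknown functions by differentiating along their level curves is Abel's method in web geometry [8]. Enlarging a domain of meromorphy through a rational identity is familiar from addition theorems. Fefferman [9] identified neural networks with a known activation from their complex singularities. Here analyticity is derived from the ambiguity itself.

## 2. DECENTRALIZED COMPUTATION

Let $P_\gamma$, $\gamma\in\mathbb N_0^2$, be the orthonormal product Legendre polynomials on $\Omega$. Fix any $\varepsilon>0$ and put $J=\lceil n^\varepsilon\rceil$. The network computes
$$\bar y_\gamma=\frac1n\sum_{j=1}^ny_jP_\gamma(x_j),\qquad|\gamma|=\gamma_1+\gamma_2\le J.\tag{4}$$
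The three averages with $|\gamma|\le1$ give the weighted centroid of [1]. All of (4) can be obtained in one run of a consensus algorithm such as [10], and no other communication is needed.

The remaining step is local. Fix $K_{\max}$, a compact set of geometries, and any sequence of bounds $B_0,B_1,\dots$. Let $\mathcal M_k$ consist of the models (1)–(2) with $k$ geometries from this set, repetitions allowed, whose functions satisfy on $\mathbb R$
$$|\rho_l^{(r)}|\le B_r\ \ (r\ge0),\qquad|G(0)|\le B_0,\qquad G'\ge1/B_1,\qquad|G^{(r)}|\le B_r\ \ (r\ge1).$$
These classes are compact under locally uniform convergence of all derivatives. Every smooth model belongs to such a class after its functions are modified outside the observed ranges. For a candidate model with mean response $\tilde m$, define
$$\ell(\tilde m)^2=\sum_{|\gamma|\le J}(1+|\gamma|)^{-8}\big(\bar y_\gamma-\langle\tilde m,P_\gamma\rangle\big)^2.\tag{5}$$

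Let $\hat K$ be the least $k\le K_{\max}$ with $\min_{\mathcal M_k}\ell\le n^{-1/4}$, or $K_{\max}$ if there is none. The estimate is the list of geometries of a measurably chosen minimizer of $\ell$ over $\mathcal M_{\hat K}$.

## 3. BASIC PROPERTIES

### 3.1. The Case of No Noise

Write $\{g,h\}=\partial_1g\,\partial_2h-\partial_2g\,\partial_1h$ and $L_k=\{u_k,\cdot\}$. The vector field $L_k$ annihilates every function of $u_k$. A statement about a profile "on a disc" refers to the values that its geometry takes there.

**Theorem 1** *Let $u_1,\dots,u_M$ be distinct geometries, and let $f=\sum\rho_k(u_k)$ and $\tilde f=\sum\tilde\rho_k(u_k)$ have smooth profiles on a disc $D$.*

*(a) If $f$ is constant, then on some smaller disc every $\rho_k$ agrees with an entire function.*

*(b) Suppose $\tilde f=F(f)$ with $F$ smooth, and $F''(f),L_1f,\dots,L_Mf$ have no zeros in $D$. Then on some smaller disc every $\rho_k'$ and $\tilde\rho_k'$ agrees with a function meromorphic on $\mathbb C$.*

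**Remark:** A single branch point in one $\rho_k'$ therefore excludes the situation in (b), however far it lies from the observed range. Section 5 shows that meromorphic exceptions do occur.

The proof needs two lemmas. Any geometry factors as $u=\zeta\eta$, where $(\zeta,\eta)$ are affine coordinates on $\mathbb C^2$ with $\eta=\bar\zeta$ on $\mathbb R^2$. We call the coordinates $(c,\zeta)=(u,\zeta)$, $\zeta\ne0$, the *chart* of $u$. In this chart $\{u,\cdot\}=2i\zeta\partial_\zeta$.

A *leaf* of $u$ is an irreducible component of a level set in $\mathbb C^2$, hence a conic or a line. After exchanging $\zeta$ and $\eta$ if necessary, which only changes the sign above, a given leaf has the form $c=\text{const}$ in the chart.

**Lemma 1** *Let $v$ be a real polynomial of degree at most two that is not of the form $\lambda u+\mu$. In the chart of $u$, both $v$ and $\{u,v\}$ tend to infinity as $\zeta\to\infty$, uniformly for bounded $c$. In particular, distinct geometries have a nonzero bracket and no common leaf.*

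**Proof:** We can write $v=v_2\zeta^2+v_1\zeta+\mu+\lambda c+\bar v_1c/\zeta+\bar v_2c^2/\zeta^2$, with $(v_1,v_2)\ne0$. By normalization, the only geometry of the form $\lambda u+\mu$ is $u$. ∎

**Lemma 2** *Let $u_1,\dots,u_M$ be distinct geometries, $M\ge2$, and let $w_1,\dots,w_M$ be smooth vector functions of one variable. Fix $r$, and let $[w]_k$ denote the list of all $w_l^{(j)}(u_l(x))$ with $l\ne k$ and $j\le r$.*

*(a) Suppose that on a disc, for every $k$, $w_k'(u_k)$ is an analytic function of $x$, $w_k(u_k)$ and $[w]_k$. Then all the $w_k$ are analytic on a smaller disc.*

*(b) Suppose that on a disc, for every $k$,*
$$w_k(u_k)=\mathcal R_k(x,[w]_k).\tag{6}$$
*Here $\mathcal R_k$ is rational in $[w]_k$, its coefficients are meromorphic on $\mathbb C^2$ and analytic on the disc, and its denominator does not vanish there. Then on a smaller disc every $w_k$ agrees with a function meromorphic on $\mathbb C$.*

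**Proof:** Let $\Sigma\subset\mathbb C^2$ be the curve $\prod_{k<l}\{u_k,u_l\}=0$. Shrink the disc so that it misses $\Sigma$.

(a) Apply $\prod_{l\ne k}L_l^{r+1}$, which has order $N=(r+1)(M-1)$, to the $k$th identity. On the left, $w_k^{(N+1)}$ appears with the nonzero coefficient $\prod_{l\ne k}(L_lu_k)^{r+1}$. On the right, no derivative of order above $N$ appears, since the $r+1$ factors $L_l$ do not raise the order of $w_l$.

Thus $W=(w_k^{(j)}(u_k))_{k\le M,\,j\le N}$ solves a system $\nabla W=S(x,W)$ with $S$ analytic. Integrating first in $x_1$ and then in $x_2$ shows that $W$ is analytic.

(b) Differentiating (6) gives the hypothesis of (a), so the functions $W_k=w_k\circ u_k$ define holomorphic germs. Read $w_l^{(j)}(u_l)$ as $((\partial_1u_l)^{-1}\partial_1)^jW_l$. Then (6) and $L_kW_k=0$ persist under meromorphic continuation, and the denominators never vanish identically. Consequently, *wherever all but one of the $W_k$ extend meromorphically, so does the last.*

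*Continuation off $\Sigma$.* Suppose the $W_k$ are meromorphic on a ball $B\subset\mathbb C^2$ whose closure misses $\Sigma$, and let $y\in\partial B$. The vectors $L_l(y)$ are pairwise independent, so at most one lies in the complex tangent line of $\partial B$.

For any other $l$, there are local holomorphic coordinates $(u_l,\tau)$ in which $B$ has the form $\operatorname{Re}\tau<\varphi(u_l,\operatorname{Im}\tau)$. In a suitable small box, the slices of $B$ with $u_l$ fixed are nonempty and connected. Since $\partial_\tau W_l=0$, the function $W_l$ depends only on $u_l$ there and extends to the box.

So all the $W_k$ extend to a small ball about $y$. These extensions are compatible, because the intersection of two such balls is convex and, if nonempty, meets $B$. Hence $B$ can be enlarged until it touches $\Sigma$. It follows that the germs continue along every path in $\mathbb C^2\setminus\Sigma$.

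*Continuation across $\Sigma$.* By Lemma 1, at most one $u_l$ is constant on each component of $\Sigma$. Thus, outside a finite set $Z$, the curve $\Sigma$ has a local equation $\tau=0$ such that $(u_l,\tau)$ are coordinates for all but at most one $l$.

For such an $l$, any branch of $W_l$ continues throughout a bidisc with $\{\tau=0\}$ removed, and is locally independent of $\tau$. It is therefore a meromorphic function of $u_l$ alone, and extends to the whole bidisc. The remaining function extends by (6).

So the germs continue along every path in $\mathbb C^2\setminus Z$. This set is simply connected, so the $W_k$ are single valued. Finally, restrict $W_k$ to a line $\zeta=\text{const}$ of its chart that passes near the initial point and misses $Z$. Since $u_k$ is an affine coordinate on that line, this extends $w_k$ to $\mathbb C$. ∎

**Proof of Theorem 1:** (a) The case $M=1$ is trivial. Otherwise, solving $\sum\rho_k'(u_k)\partial_1u_k=0$ for each $\rho_k'$ gives (6), so the $\rho_k'$ extend meromorphically. A pole of $\rho_k'$ would give the form $\sum\rho_l'(u_l)\,du_l=0$ a pole along a leaf of $u_k$, which no other term can cancel. So there are no poles.

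(b) Fix $k$, and put $R=f-\rho_k(u_k)$ and $\tilde R=\tilde f-\tilde\rho_k(u_k)$. Applying $L_k$ to $\tilde f=F(f)$ gives
$$\Phi:=F'(f)=L_k\tilde R/L_kR.$$
The right side does not involve the $k$th profiles. Also $\{f,\Phi\}=\{\tilde f,\Phi\}=0$ and $L_k\Phi=F''(f)L_kf\ne0$. Therefore
$$\rho_k'(u_k)=-\frac{\{R,\Phi\}}{L_k\Phi},\qquad\tilde\rho_k'(u_k)=-\frac{\{\tilde R,\Phi\}}{L_k\Phi}.\tag{7}$$
This is (6) for $w_k=(\rho_k',\tilde\rho_k')$. ∎

**Theorem 2** *Let $f$ satisfy (H1) or (H2). Suppose that $F(f)=\sum_{l=1}^{\tilde K}\tilde\rho_l(\tilde u_l)$ on $\Omega$, where the $\tilde u_l$ are geometries, all functions are smooth, and $F'>0$. Then $\tilde K\ge K$, and equality forces $\{\tilde u_l\}=\{u_k\}$. If $K\ge2$, every $u_k$ occurs among the $\tilde u_l$, whatever the value of $\tilde K$.*

**Remark:** The proof works on any disc in $\Omega$. The exponents $\beta=2$ and $\beta=4$ give meromorphic profiles, so they need an argument beyond Theorem 1.

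To isolate that case, put $t=u+h_k^2$ in (3). The profile blows up at $t=0$, so it has no entire piece. Continuing it once around $t=0$ changes it by $\rho_k\cdot(e^{-i\pi\beta_k}e^{2\kappa_k\sqrt t}-1)$. This is constant only if $\kappa_k=0$ and $\beta_k$ is even. Hence (H1) implies (H2), except in the *rational case*
$$f=\sum_{k=1}^K\alpha_k(u_k+h_k^2)^{-p_k},\qquad p_k\in\{1,2,\dots\}.$$

**Lemma 3** *In the rational case with $K\ge2$, let $\Phi$ be meromorphic on $\mathbb C^2$ with $\{f,\Phi\}=0$. Then $\Phi$ is rational. In the chart of $u_k$, for all but finitely many $c$, $\Phi$ is a holomorphic function of $f$ near $(c,\zeta)=(c,\infty)$. Its value $\Phi_k(c)$ there is rational in $c$.*

**Proof:** By Lemma 1, $u_2$ tends to infinity at each end of a leaf of $\{u_1+h_1^2=0\}$. So $u_2+h_2^2$ vanishes at some point $P$ of that leaf. The numerator and denominator of $f$, taken over $\prod(u_k+h_k^2)^{p_k}$, are coprime and both vanish at $P$.

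Resolve this indeterminacy by blowing up points. Then $f$ is nonconstant on some exceptional curve $\mathbb P^1$, since otherwise it would extend continuously to $P$. Near a general point of this curve, $\Phi$ is a meromorphic function of $f$. The restrictions of $f$ and $\Phi$ to $\mathbb P^1$ are rational, so they satisfy a polynomial relation. The relation holds near that point, and hence everywhere.

Thus $\Phi$ is algebraic over $\mathbb C(x_1,x_2)$. Some nonzero polynomial multiple of it satisfies a monic equation, so is entire of polynomial growth. This proves that $\Phi$ is rational.

By Lemma 1, $f$ is holomorphic in $(c,1/\zeta)$ and equals $\rho_k(c)$ at $\zeta=\infty$, for $c\ne-h_k^2$. So $(f,1/\zeta)$ are local coordinates there, and the rational function $\Phi$ is independent of the second one. The remaining claims follow. ∎

**Proof of Theorem 2:** The case $K=0$ is trivial. If $K=1$, then $f$ is nonconstant, so $\tilde K\ge1$. If also $\tilde K=1$, then $\rho_1'(u_1)\{u_1,\tilde u_1\}=0$, so $\tilde u_1=u_1$.

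Let $K\ge2$. Merge the two lists of geometries, with the true ones first and with zero profiles where needed. Write $\tilde f=F(f)$. No $L_lf$ vanishes on an open set. Otherwise $f$ would locally be a function of $u_l$, and Theorem 1(a) would give an entire piece of a true profile $\rho_k$ with $k\ne l$.

*Under (H2).* Theorem 1(b) forces $F''(f)=0$ on a dense set, so $F$ is affine on $f(\Omega)$, with slope $\lambda>0$. By Theorem 1(a), there is a disc on which
$$\tilde\rho_k=\lambda\rho_k+\text{an entire function}\qquad\text{for every }k.\tag{8}$$
Hence $\tilde\rho_k\not\equiv0$ for $k\le K$.

*The rational case.* On some disc every $\tilde\rho_l'$ agrees with a meromorphic function on $\mathbb C$. This follows from Theorem 1(a) if $F$ is affine, and from Theorem 1(b) otherwise. So $d\tilde f=\Phi\,df$ extends to $\mathbb C^2$, and it is rational by Lemma 3. Each $\tilde\rho_l'$ therefore has finitely many poles. We claim that
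$$\tilde\rho_k'\ \text{ has a pole for every }k\le K,\tag{9}$$
which will finish the proof. Note that in any one chart, the region where $c$ is bounded and $\zeta$ is large misses the polar leaves of all other geometries, by Lemma 1.

Suppose $\tilde\rho_k'$ is entire for some $k\le K$. In the chart of $u_k$, the function $\partial_c\tilde f=\Phi\,\partial_cf$ is holomorphic in every such region. As $\zeta\to\infty$ it converges to $\Phi_k\rho_k'$, locally uniformly off a finite set. By the maximum principle, this rational limit has no poles.

Thus, in the variable $t=c+h_k^2$, $\Phi_k$ is a polynomial divisible by $t^{p_k+1}$. It is nonzero because $F'>0$. By Lemma 3 and the identity theorem, the pair $(f,\Phi)$ lies on the closed algebraic curve $\{(\alpha_kt^{-p_k},\Phi_k):t\ne0\}$ wherever it is finite. Hence there are $\sigma,C>0$ with
$$|\Phi|\,|f|^{1+\sigma}\to C\qquad\text{as }f\to0.\tag{10}$$

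Let $\Gamma$ be an irreducible curve of zeros of $f$. One exists, since the numerator of $f$ vanishes at the point $P$ above. By (10), $d\tilde f$ has a pole along $\Gamma$, so $\Gamma$ is a leaf $c=c_0$ of some $u_l$. This is not a true geometry, because along a leaf of a true geometry $f$ is infinite or tends to $\rho_l(c_0)\ne0$.

In the chart of $u_l$, the function $f$ is therefore holomorphic in $(c,1/\zeta)$ near $(c_0,0)$ and vanishes at $\zeta=\infty$. So
$$f=\zeta^{-j}\big(E(c)+O(1/\zeta)\big),\qquad j\ge1,\quad E\not\equiv0,\quad E(c_0)=0.$$
The function $S=\zeta\partial_\zeta\tilde f=\Phi\,\zeta\partial_\zeta f$ does not involve $\tilde\rho_l$. It is thus holomorphic for $c$ near $c_0$ and $\zeta$ large. By (10),
$$|\zeta|^{-j\sigma}|S|\to Cj\,|E(c)|^{-\sigma}$$
uniformly on each small circle about $c_0$. The limit is unbounded as $c\to c_0$, which contradicts the maximum principle. This proves (9). ∎

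### 3.2. The Case with Noise

For two lists of geometries of equal length, let $\mathrm{err}$ be the minimum over matchings of $\max_k(\|\tilde\theta_k-\theta_k\|+\|\tilde A_k-A_k\|)$, truncated at $1$. For lists of different lengths, put $\mathrm{err}=1$. This is a metric.

**Theorem 3** *Fix a true model in $\mathcal M_K$, $K\le K_{\max}$, with distinct geometries. Consider the estimator of Section 2.*

*(a) Under (H1) or (H2), there is $c>0$ such that $\mathbb P(\hat K\ne K)\le2e^{-c\sqrt n}$ for all large $n$. Moreover, $\mathbb E[\mathrm{err}^2]\to0$.*

*(b) Under (H1) or (H3),*
$$\limsup_{n\to\infty}\ n\,\mathbb E[\mathrm{err}^2]<\infty.$$

**Remark:** The proof uses the data only through $\ell(m)$. The theorem therefore survives an error of $O(n^{-1/2})$ in each average, or the replacement of $O(\sqrt n)$ readings by arbitrary values in $[-1,1]$.

The rate is optimal for one-bit readings with $0<m<1$, even if everything except one location is known. Moving that location by $n^{-1/2}$ changes the law of the data by a bounded Kullback–Leibler divergence, so no estimator has error $o(n^{-1/2})$ under both laws.

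Define
$$\|g\|_*^2=\sum_\gamma(1+|\gamma|)^{-8}\langle g,P_\gamma\rangle^2.$$
Part (b) rests on the following inequality, proved in Section 4.

**Proposition 1** *Under (H1) or (H3), there is a constant $C$, depending on the true model and the class, such that every model in $\mathcal M_K$ satisfies $\mathrm{err}\le C\|\tilde m-m\|_*$.*

**Proof of Theorem 3:** The $P_\gamma$ are eigenfunctions of the symmetric operator $1-\sum_i\partial_i\,x_i(1-x_i)\partial_i$, with eigenvalues of order $(1+|\gamma|)^2$. So the Legendre coefficients of mean responses decay faster than any power, uniformly over the classes. The truncation in (5) thus costs $O(n^{-1/2})$, and
$$\big|\ell(\tilde m)-\|\tilde m-m\|_*\big|\le\ell(m)+Cn^{-1/2}.\tag{11}$$

Since $|P_\gamma|\le1+|\gamma|$, the quantity $\ell(m)$ is the norm of an average of $n$ independent centered vectors, each of norm at most a constant $b$. Hence $\mathbb E[\ell(m)^2]\le b^2/n$. Pinelis's inequality [11] gives $\mathbb P(\ell(m)>\tau)\le2e^{-n\tau^2/(2b^2)}$.

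If $\tilde G(\tilde f)=G(f)$, then $\tilde f=F(f)$ with $F=\tilde G^{-1}\circ G$. By Theorem 2 and compactness, $\|\tilde m-m\|_*$ is therefore bounded away from zero on $\bigcup_{k<K}\mathcal M_k$. For the same reason, $\mathrm{err}\to0$ as $\|\tilde m-m\|_*\to0$ within $\mathcal M_K$.

For large $n$, on the event $\ell(m)\le n^{-1/4}$, inequality (11) now gives $\hat K=K$. It also shows that the fitted response satisfies $\|\hat m-m\|_*\le2\ell(m)+Cn^{-1/2}$. This proves (a), and Proposition 1 gives (b). ∎

**Singular sources inside the square.** Suppose (H1) holds, but allow $h_k=0$ with $\theta_k\in\Omega$, as in [1]. Fix $2K_{\max}+1$ subsquares at mutual distance at least $2\delta$. At least $K_{\max}+1$ of them are *good*, meaning at distance at least $\delta$ from every source. Assume that the bounds $B_r$ hold for the model restricted to each good subsquare.

Run the estimator on each subsquare, using its Legendre basis and dividing the averages by its area. Return the estimate that needs the smallest $\mathrm{err}$-ball to contain $K_{\max}+1$ of the estimates. If the good estimates have error at most $e$, this ball has radius at most $2e$ and contains a good estimate. The returned error is at most $3e$, so the bound in Theorem 3(b) still holds.

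## 4. STABILITY OF THE FIT

We show that a first order motion of the sources cannot be offset by changing the profiles and the response. Let $K\ge2$, and put $u_0=f$ and $L_0=\{f,\cdot\}$. By the proof of Theorem 2, every disc in $\Omega$ contains a disc $D$ on whose closure no bracket $\{u_k,u_l\}$, $0\le k<l\le K$, vanishes.

Suppose $s=\sum_{k=0}^Kg_k(u_k)$ on $D$, and let $\mathbf g=(g_k^{(j)}(u_k))_{0\le k\le K,\,0\le j<K}$. Applying $\prod_{l\ne k}L_l$ expresses $g_k^{(K)}(u_k)$ linearly in $\mathbf g$ and the derivatives of $s$. Hence
$$\nabla\mathbf g=\mathbf A\mathbf g+\mathbf Bs,\tag{12}$$
where $\mathbf B$ is a differential operator of order $K$. The coefficients of $\mathbf A$ and $\mathbf B$ are polynomials in the derivatives of the $u_k$, divided by products of brackets.

**Lemma 4** *Let smooth functions of the form $\sum_{k=0}^Kg_k(u_k)$ on $\bar D$ converge in the Sobolev space $H^{-4}(D)$ to a smooth function $s$. Then $s$ has the same form on a smaller disc.*

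**Proof:** Consider the pairs $(\mathbf g,s)\in H^{-K-3}\times H^{-4}$ that satisfy (12), and whose components $g_{k,0}$ with $j=0$ satisfy $L_kg_{k,0}=0$ and $\sum_kg_{k,0}=s$. These pairs form a closed subspace.

Nečas's inequality (see [12]) states that, on a bounded Lipschitz domain and for every integer $r$,
$$\|w\|_{H^r}\le C\big(\|w\|_{H^{r-1}}+\|\nabla w\|_{H^{r-1}}\big).$$
Together with (12), it gives
$$\|\mathbf g\|_{H^{-K-3}}\le C\big(\|\mathbf g\|_{H^{-K-4}}+\|s\|_{H^{-4}}\big).$$

The embedding $H^{-K-3}\subset H^{-K-4}$ is compact. So the projection $(\mathbf g,s)\mapsto s$ is bounded below modulo a compact operator, and has closed range. The limit $s$ therefore belongs to some pair. Since $s$ is smooth, repeated use of (12) shows that $\mathbf g$ is smooth. Each $g_{k,0}$ is then locally a smooth function of $u_k$. ∎

**Lemma 5** *Assume (H1) or (H3), and let $\sum_{k=1}^K\tilde\rho_k(u_k)=F(f)$ as in Theorem 2. Take $D$ inside the disc on which (8) or (9) was obtained, and put $\pi_k=\tilde\rho_k'$. Suppose that on a subdisc*
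$$g_0(f)=\psi:=\sum_{k=1}^K\big[g_k(u_k)+v_k\,\pi_k(u_k)\big],$$
*where the $g_k$ are smooth and the $v_k$ are real polynomials of degree at most two. Then $L_kv_k\equiv0$ for every $k$.*

**Proof:** Let $\Phi=g_0'(f)$. For a given $k$, let $R$ and $\tilde R$ be $f$ and $\psi$ without their $k$th terms. The identity $L_k\psi=\Phi L_kf$ gives
$$\Phi=\pi_ka+b,\qquad a=L_kv_k/L_kR,\qquad b=L_k\tilde R/L_kR.$$
Substituting in $\{f,\Phi\}=0$ yields
$$\pi_k'\,L_kv_k=\rho_k'\,(\pi_kL_ka+L_kb)+\pi_k\{R,a\}+\{R,b\}.\tag{13}$$

*Case 1: the rational case.* The $\pi_k$ are meromorphic. Solving $\{\psi,f\}=0$ for each $g_k'$ gives (6), so the $g_k'$ are meromorphic too. Then $\Phi$ is meromorphic on $\mathbb C^2$, and Lemma 3 applies.

Thus $S=L_k\psi=\Phi L_kf$ is rational, with poles on finitely many leaves. In the chart of $u_k$ it tends to zero as $\zeta\to\infty$, locally uniformly off a finite set of $c$.

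By (9), $\pi_k$ has a pole $c^*$, of order $q$ say. The function $(c-c^*)^qS$ is holomorphic for $c$ near $c^*$ and $\zeta$ large. At $c=c^*$ it is a nonzero constant multiple of $L_kv_k$. By the maximum principle it tends to zero there, so $L_kv_k\equiv0$ by Lemma 1.

*Case 2: (H1), not rational.* Now (8) holds. The coefficients of (12) and the function $s=\sum v_l\pi_l(u_l)$ are holomorphic on
$$Y=\{(x,z)\in\mathbb C^2\times\mathbb C^K:\ e^{z_l}=u_l(x)+h_l^2\ \text{ for all }l\}.$$
This covering space is connected, since a small loop about a general point of $\{u_l+h_l^2=0\}$ changes $z_l$ by $2\pi i$ and fixes the other coordinates. It stays connected when the zeros of the brackets are removed. By the linear system (12), the $g_l(u_l)$ and $\Phi$ are analytic and continue along every path in what remains. The identities above persist.

Fix $k$, use its chart, and put $t=c+h_k^2$. Choose a narrow sector of large $\zeta$ in which every $u_l+h_l^2$, $l\ne k$, avoids the negative axis for $|t|\le1$. Take principal branches in (3). Then $R$ is holomorphic there and tends to zero uniformly as $\zeta\to\infty$. Write
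$$L_kR=t^jE(t,\zeta),\qquad E(0,\cdot)\not\equiv0.$$
By Cauchy's estimates, $E(0,\zeta)\to0$ along the central ray of the sector.

Choose a general point $\zeta^*$ of the sector, and let
$$V=\{|t|<\delta,\ \operatorname{Re}t>0,\ |\zeta-\zeta^*|<\delta\}.$$
For small $\delta$, no bracket vanishes on $V$. Indeed, $L_kR$ and the brackets of two geometries are powers of $t$ times nonvanishing functions. For $l\ne k$ we have $\{u_l,f\}=\rho_k'\{u_l,u_k\}+O(1)$, where $\rho_k'\to\infty$ and $\{u_l,u_k\}\ne0$ at $(0,\zeta^*)$.

We may therefore continue our functions to $V$, arriving on the principal branches. For $l\ne k$, $(t,u_l)$ are coordinates near $(0,\zeta^*)$, and $g_l(u_l)$ does not depend on the first. So $\tilde R$ extends holomorphically to that point.

It follows that $L_kb=O(t^{-j})$. From $\{R,a\}=\partial_tR\,L_ka-\partial_ta\,L_kR$, and the same formula for $b$, both $\{R,a\}$ and $\{R,b\}$ are $O(t^{-j}+t^{-1})$. As $t\downarrow0$, (3) and (8) give
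$$|t\rho_k'|\to\infty,\qquad\pi_k\sim\lambda\rho_k',\qquad\pi_k'=O(\pi_k/t).$$
Multiply (13) by $t^j/(\rho_k'\pi_k)$ and let $t\downarrow0$. Only one term survives, and it gives $L_k(L_kv_k/E)=0$ on $t=0$. Thus $L_kv_k$ is a constant multiple of $E$ on this leaf, and tends to zero along the central ray. By Lemma 1, $L_kv_k\equiv0$.

*Case 3: (H3).* Again (8) holds. Suppose $I=\{k:L_kv_k\not\equiv0\}$ is nonempty. For $k\notin I$, $v_k$ is a function of $u_k$, so we absorb its term into $g_k$ and set $v_k=0$. Shrink the disc so that $L_kv_k\ne0$ for $k\in I$, and so that either $g_0''(f)$ has no zeros or $g_0$ is affine.

Suppose $g_0''(f)\ne0$, and take $w_k=(\rho_k',g_k')$. For $k\notin I$, formulas (7) express $w_k$ analytically in $x$ and $[w]_k$. For $k\in I$, (13) expresses $\rho_k''$ in terms of $x$, $\rho_k'$ and $[w]_k$. The identity $\{\psi,f\}=0$ then does the same for $g_k'$, and differentiation does the same for $g_k''$. By Lemma 2(a), every $\rho_k$ is analytic somewhere, contrary to (H3).

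Suppose $g_0$ is affine. Absorb it into the other $g_k$, so that $\psi=0$. Take $w_k=(\pi_k,g_k')$ for $k\in I$ and $w_k=g_k'$ otherwise. For $k\in I$ we have $\pi_k=-L_k\tilde R/L_kv_k$. Together with $\partial_1\psi=0$, this gives (6), so all the $w_k$ extend meromorphically.

Along a leaf of $u_k$, $k\in I$, the function $L_k\tilde R$ has no pole, and $L_kv_k$ does not vanish identically by Lemma 1. So $\pi_k$ is entire. By (8), $\rho_k$ has an entire piece, contrary to (H3). ∎

**Proof of Proposition 1:** Assume $K\ge1$, and suppose the inequality fails. Then there are models $(G_\nu,\rho_k^\nu,u_k^\nu)$ in $\mathcal M_K$, with errors $\epsilon_\nu>0$, such that $\|m_\nu-m\|_*=o(\epsilon_\nu)$. A subsequence converges to a model with response $m$ and profiles $\tilde\rho_k$. By Theorem 2 its geometries are the true ones, so $\epsilon_\nu\to0$.

After relabeling and passing to a further subsequence, $(u_k^\nu-u_k)/\epsilon_\nu\to v_k$, where the polynomials $v_k$ are not all zero. The field $f_\nu=G_\nu^{-1}(m_\nu)$ has the two expansions
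$$f_\nu=G_\nu^{-1}(G(f))+Q_\nu\cdot(m_\nu-m)=\sum_k\rho_k^\nu(u_k)+\epsilon_\nu\sum_kv_k\tilde\rho_k'(u_k)+o(\epsilon_\nu).$$
Here the remainder is uniform on $\Omega$, and $Q_\nu=\int_0^1(G_\nu^{-1})'(m+\xi(m_\nu-m))\,d\xi$ is bounded in $C^4$.

The Legendre operator gives $\sum(1+|\gamma|)^8\langle\phi,P_\gamma\rangle^2\le C\|\phi\|_{H^4}^2$ for test functions $\phi$. By duality, $\|g\|_{H^{-4}(D)}\le C\|g\|_*$ for every disc $D\subset\Omega$. Therefore
$$\frac1{\epsilon_\nu}\Big[G_\nu^{-1}(G(f))-\sum_k\rho_k^\nu(u_k)\Big]\longrightarrow\sum_kv_k\tilde\rho_k'(u_k)\quad\text{in }H^{-4}(D).$$

If $K\ge2$, Lemmas 4 and 5 give $L_kv_k\equiv0$ for all $k$. If $K=1$, the left side is annihilated by $L_1$ and $\tilde\rho_1$ is nonconstant, so the same conclusion holds.

By Lemma 1, $v_k=\lambda_ku_k+\mu_k$. All geometries have determinant $1$ and minimum value $0$. The derivatives of these two quantities in the direction $v_k$ are $2\lambda_k$ and $\mu_k$, so both vanish. Thus every $v_k$ is zero, a contradiction. ∎

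## 5. EXAMPLES OF AMBIGUITY

In this section let $u_j=\|x-(j,0)\|^2$ for $j=0,1,2$. These satisfy $u_0+u_2=2u_1+2$.

For two Gaussian sources,
$$\log\big(e^{-u_0}+e^{-2u_1}\big)=-u_0+\log\big(1+e^{2-u_2}\big).$$
Each side describes two isotropic sources with strictly decreasing profiles, seen through an increasing response. The second source is at $(1,0)$ on the left and at $(2,0)$ on the right. No amount of data distinguishes them, so Theorem 2 needs a hypothesis beyond smoothness and monotonicity.

For two inverse-square sources,
$$\log\Big(\frac1{u_0}+\frac1{u_2}\Big)=-\log u_0-\log u_2+\log(2u_1+2).$$
In decibels, the field has an exact representation with a spurious third center. Both true centers remain, as Theorem 2 predicts. This is why the estimator selects the sparsest fit.

The exceptions are not all elementary. The identity
$$\wp(s)-\wp(t)=-\frac{\sigma(s+t)\,\sigma(s-t)}{\sigma(s)^2\sigma(t)^2},$$
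with $s=2u_1$ and $t=u_0$, gives one built from Weierstrass functions after taking logarithms. Related identities produce the exceptional webs of Pirio and Trépreau [13].

## 6. DISCUSSION

The averaging estimator of [1] can weight the readings by any increasing function because, for one source, the level curves determine the location. The results above show that level curves also suffice for several elliptical sources in the plane. For path-loss laws and generic smooth profiles, ignorance of the response, the noise, the profiles and the number of sources does not change the rate $n^{-1/2}$ at a fixed configuration.

Several questions remain open. The constant in Proposition 1 comes from compactness, so we have no bound on how it grows as sources merge or move far from the sensors. The communication consists only of averages, but the final fit is nonconvex and we give no efficient algorithm for it. For profiles that satisfy (H2) but neither (H1) nor (H3), we prove consistency without a rate. Finally, Theorem 1 confines nonlinear ambiguities to profiles with meromorphic derivatives but does not list them.
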